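# Duality in Generalized Goal Programming: A Proof by One Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa and Fliege derived a dual, a finiteness criterion and geometric optimality conditions for minimizing a finite-valued gauge of an affine map plus a linear term. Their feasible set is the sum of a compact convex set and a closed convex cone in $\mathbb R^n$. We give a short, self-contained proof of these results under the same hypotheses.

When the optimal value is finite, a dual optimal solution is read off from the minimizer of $\frac12\|y\|^2+s$ over an explicit closed cone. The only existence theorem needed is that of Weierstrass. No minimax, separation, Hahn–Banach or bipolar theorem is used.

**Keywords:** Goal Programming, Gauges, Duality, Optimality conditions, Least squares.

## 1 Introduction

### 1.1 Goal Programming with Gauges

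Goal Programming, which goes back to Charnes, Cooper and Ferguson [3], ranks decisions by how far their outcomes lie from prescribed targets. Carrizosa and Fliege [2] placed its non-preemptive version, along with models from Location and Regression, in the single format

$$\inf_{x\in K}\; g(x):=\gamma(Cx+c)+d^\top x. \tag{P}$$

Here $\gamma$ is a finite-valued gauge in $\mathbb R^m$, $C\in\mathbb R^{m\times n}$, $c\in\mathbb R^m$ and $d\in\mathbb R^n$. The feasible set is $K=M+E$, with $M$ compact and convex and $E$ a closed convex cone.

Their main result is a duality theorem for (P), with no constraint qualification, and the description of the optimal solutions which follows from it. It is spread over formula (19) and Theorems 8, 10 and 11 of [2], and we prove all four statements. The conditions for primal attainment (Theorems 14 and 16) and the interior-point complexity estimates of [2] are separate matters and are not treated here.

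### 1.2 Earlier Proofs

The difficulty is to produce a dual solution whose value equals that of (P). Three routes are known.

**Minimax.** In [2], the gauge is written as the support function of its polar ball, and infimum and supremum are exchanged. These steps rest on Theorem 14.5 and Corollary 37.3.2 of [12]. Further results on recession functions and saddle points are then quoted.

**Conjugate duality.** Kaplan and Yang [8] treat $K=\mathbb R^n$ through a general duality theorem of Rockafellar. A textbook shortcut is to take a subgradient at $0$ of the value function $y\mapsto\inf_{x\in K}\left(\gamma(Cx+c+y)+d^\top x\right)$. This relies on the supporting hyperplane theorem.

**Hahn–Banach.** The required existence statement is a case of the Mazur–Orlicz theorem [10], in the forms given by Simons [13, 14]. His proof of [13, Theorem 4] is the closest to ours. It defines an auxiliary functional, shows that it is finite and sublinear, and applies the Hahn–Banach theorem to it.

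Each route reduces the problem to a general existence theorem of convex analysis. Our aim is to replace both the reduction and that theorem by one elementary minimization. Section 2 fixes the notation. Section 3 contains the minimization and the duality theorem. The finiteness criterion and the optimality conditions are deduced in Section 4. Section 5 compares the argument with the earlier ones and credits its ingredients.

## 2 Gauges, Feasible Sets and their Properties

Throughout, $\|\cdot\|$ is the Euclidean norm. Let $B\subset\mathbb R^m$ be compact and convex, with the origin in its interior. Its gauge, the dual gauge and the polar ball are

$$\gamma(z)=\inf\{t\ge0: z\in tB\},\qquad \gamma^\circ(u)=\max_{b\in B}u^\top b,\qquad B^\circ=\{u:\gamma^\circ(u)\le1\}.$$

Fix $\rho>0$ such that $B$ contains the Euclidean ball of radius $1/\rho$ about the origin.

**Property 1** *The gauge $\gamma$ is positively homogeneous and subadditive, and $\gamma(z)\le\rho\|z\|$. Moreover, $u\in B^\circ$ iff $u^\top z\le\gamma(z)$ for all $z\in\mathbb R^m$.*

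**Proof:** Homogeneity and the bound are immediate, and subadditivity follows from $tB+t'B=(t+t')B$. If $u\in B^\circ$ and $z\in tB$, then $u^\top z\le t$, whence $u^\top z\le\gamma(z)$. The converse holds because $\gamma\le1$ on $B$. □

As in [2], the feasible set is *asymptotically conical*: $K=M+E\subseteq\mathbb R^n$, where $M$ is a nonempty compact convex set and $E$ is a nonempty closed convex cone. We write

$$K_\infty=\{y:K+y\subseteq K\}$$

for its recession cone, and note that $E\subseteq K_\infty$. The dual cone of a set $A$ and its normal cone at $\bar a\in A$ are

$$A^*=\{w:w^\top a\ge0\ \ \forall a\in A\},\qquad N_A(\bar a)=\{w:w^\top(a-\bar a)\le0\ \ \forall a\in A\}.$$

## 3 The Problem and its Dual

Let $v\in[-\infty,+\infty)$ be the optimal value of (P). Its dual is

$$\begin{array}{ll}\max & \varphi(u):=u^\top c+\min_{x\in M}\,(C^\top u+d)^\top x\\ \text{s.t.} & u\in B^\circ,\quad C^\top u+d\in E^*,\end{array}\tag{D}$$

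with value $-\infty$ if it is infeasible. Put

$$L(x,u)=u^\top(Cx+c)+d^\top x.$$

By Property 1, $L(x,u)\le g(x)$ whenever $u\in B^\circ$. A linear function has infimum $0$ or $-\infty$ on the cone $E$, so

$$\inf_{x\in K}L(x,u)=\begin{cases}\varphi(u)&\text{if } C^\top u+d\in E^*,\\ -\infty&\text{otherwise.}\end{cases}\tag{1}$$

All the work is done in the next lemma.

**Lemma 2** *Let $X\subseteq\mathbb R^n$ be nonempty and convex, and let $\alpha\in\mathbb R$ satisfy $g\ge\alpha$ on $X$. Then some $u\in B^\circ$ satisfies $L(x,u)\ge\alpha$ for all $x\in X$.*

**Proof:** By Property 1, we need a vector $u$ with $u^\top y+s\ge0$ for each of the pairs

$$(y,s)=(-z,\ \gamma(z)),\quad z\in\mathbb R^m,\qquad\text{and}\qquad (y,s)=(Cx+c,\ d^\top x-\alpha),\quad x\in X. \tag{2}$$

Let $S$ be the closure of the set of finite nonnegative combinations of these pairs. It is a closed convex cone. We minimize $q(y,s)=\frac12\|y\|^2+s$ over $S$.

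Since $X$ is convex and $\gamma$ is positively homogeneous, any such combination has the form

$$y=\lambda(Cx+c)-\sum_i z_i,\qquad s=\lambda(d^\top x-\alpha)+\sum_i\gamma(z_i)$$

with $\lambda\ge0$ and $x\in X$. Subadditivity gives

$$\rho\|y\|+s\ \ge\ \gamma(y)+\sum_i\gamma(z_i)+\lambda(d^\top x-\alpha)\ \ge\ \lambda\,(g(x)-\alpha)\ \ge\ 0. \tag{3}$$

Hence $s\ge-\rho\|y\|$ on $S$. The closed set $S\cap\{q\le0\}$ contains the origin, and it is bounded because $\frac12\|y\|^2\le-s\le\rho\|y\|$ on it. Thus $q$ attains its minimum over $S$ at some point $(u,\sigma)$.

For $(y,s)\in S$ and $t>0$, the point $(u+ty,\sigma+ts)$ lies in $S$, so

$$0\le\frac{q(u+ty,\sigma+ts)-q(u,\sigma)}{t}=u^\top y+s+\frac t2\|y\|^2 .$$

Letting $t\downarrow0$ yields $u^\top y+s\ge0$. □

Taking $X=\{x\}$ and $\alpha=g(x)$, we obtain the formula which is usually drawn from the bipolar theorem:

$$g(x)=\max_{u\in B^\circ}L(x,u)\qquad\text{for all }x\in\mathbb R^n. \tag{4}$$

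Taking $X=K$, we obtain duality.

**Theorem 3** ([2], formula (19) and Theorem 10, Part 1) *Problems (P) and (D) have the same optimal value. If this value is finite, (D) has an optimal solution.*

**Proof:** By (1) and $L\le g$, every dual feasible $u$ satisfies $-\infty<\varphi(u)\le v$. In particular, (D) is infeasible if $v=-\infty$. If $v$ is finite, Lemma 2 with $X=K$ and $\alpha=v$ gives $u\in B^\circ$ with $\inf_{x\in K}L(x,u)\ge v$. By (1), this $u$ is dual feasible and $\varphi(u)\ge v$. □

## 4 Finiteness and Optimality Conditions

The remaining statements now follow by direct calculation.

**Theorem 4** ([2], Theorem 8) *These three conditions are equivalent.*

1. *The common optimal value $v$ of (P) and (D) is finite.*
2. *$\gamma(Cy)+d^\top y\ge0$ for every $y\in K_\infty$.*
3. *$d\in(K_\infty)^*-C^\top B^\circ$.*

**Proof:** Assume Condition 1. Let $u$ be optimal for (D) and put $w=C^\top u+d$. For $x\in K$, $y\in K_\infty$ and $k\in\mathbb N$ we have $x+ky\in K$, so

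$$v\le L(x+ky,u)=L(x,u)+k\,w^\top y.$$

Letting $k\to\infty$ shows that $w\in(K_\infty)^*$, which gives Condition 3.

Under Condition 3, choose $u\in B^\circ$ with $C^\top u+d\in(K_\infty)^*$. Then $\gamma(Cy)+d^\top y\ge(C^\top u+d)^\top y\ge0$ for $y\in K_\infty$, which is Condition 2.

Under Condition 2, let $x_M\in M$ and $x_E\in E\subseteq K_\infty$. By Property 1,

$$g(x_M+x_E)\ \ge\ \gamma(Cx_E)+d^\top x_E-\gamma(-Cx_M-c)+d^\top x_M\ \ge\ -\rho\|Cx_M+c\|+d^\top x_M .$$

The last expression is bounded on $M$, so Condition 1 holds. □

Recall that $(\bar x,\bar u)\in K\times B^\circ$ is a *saddle point* of $L$ if $L(\bar x,u)\le L(\bar x,\bar u)\le L(x,\bar u)$ for all $x\in K$ and $u\in B^\circ$.

**Theorem 5** ([2], Theorem 10, Part 2, and Theorem 11) *Let $\bar x=\bar x_M+\bar x_E$ with $\bar x_M\in M$ and $\bar x_E\in E$.*

1. *Let $\bar u$ be feasible for (D). Then $\bar x$ and $\bar u$ are both optimal iff $(\bar x,\bar u)$ is a saddle point of $L$.*
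2. *The point $\bar x$ is optimal for (P) iff some $\bar u\in\mathbb R^m$ satisfies*

$$\begin{aligned}\gamma^\circ(\bar u)&\le1, & C^\top\bar u+d&\in E^*\cap-N_M(\bar x_M),\\ \bar x_E^\top(C^\top\bar u+d)&=0, & C\bar x+c&\in N_{B^\circ}(\bar u).\end{aligned}\tag{5}$$

*Every such $\bar u$ is optimal for (D).*

**Proof:** Let $\bar u$ be dual feasible. By (1) and (4),

$$\varphi(\bar u)=\inf_{x\in K}L(x,\bar u)\ \le\ L(\bar x,\bar u)\ \le\ \max_{u\in B^\circ}L(\bar x,u)=g(\bar x). \tag{6}$$

By Theorem 3, both points are optimal iff $\varphi(\bar u)=g(\bar x)$, that is, iff both inequalities in (6) are equalities. This proves Part 1.

The second inequality is an equality iff $\bar u$ maximizes $u^\top(C\bar x+c)$ over $B^\circ$, that is, iff $C\bar x+c\in N_{B^\circ}(\bar u)$. With $w=C^\top\bar u+d\in E^*$, the slack in the first inequality is

$$\Big(w^\top\bar x_M-\min_{x\in M}w^\top x\Big)+w^\top\bar x_E .$$

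Both terms are nonnegative, so the slack vanishes iff $-w\in N_M(\bar x_M)$ and $w^\top\bar x_E=0$.

Thus (5) holds iff $\bar u$ is dual feasible and both $\bar x$ and $\bar u$ are optimal. If $\bar x$ is optimal, then $v$ is finite and Theorem 3 supplies a dual optimal $\bar u$. Part 2 follows. □

This completes the proof of the main result of [2]. The construction also tells us which dual solution has been found.

**Remark 6** Let $v$ be finite, and take $X=K$ and $\alpha=v$ in Lemma 2. Then $u$ is the optimal solution of (D) of least Euclidean norm. Indeed, $t\mapsto q(tu,t\sigma)$ is minimized over $t\ge0$ at $t=1$, so $\sigma=-\|u\|^2$. Any dual optimal $u'$ satisfies $u'^\top y+s\ge0$ on the pairs (2), hence on $S$. At $(u,\sigma)$ this reads $u'^\top u\ge\|u\|^2$, and therefore $\|u'\|^2\ge\|u\|^2+\|u'-u\|^2$. □

The closure in the definition of $S$ cannot be omitted, as Example 6 of [2] shows.

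**Example 1** Let $\gamma$ be the Euclidean norm in the plane, $C=(1,0)^\top$, $c=(0,1)^\top$, $d=-1$ and $K=[0,+\infty)$. Then $g(x)=\sqrt{x^2+1}-x$, and the value $v=0$ is not attained. The only dual feasible point is $u=(1,0)^\top$, so $\sigma=-1$ by Remark 6.

The pair $(u,\sigma)$ is the limit of $x^{-1}(Cx+c,\,dx)$ as $x\to\infty$, but it is not a nonnegative combination of the pairs (2). If it were, then (3) with $\rho=1$ would force $\lambda=0$, and hence $\sigma\ge0$.

There is no saddle point in this example. The existence of saddle points, asserted in passing in the proof of Theorem 10 of [2], thus requires primal attainment. The statement of that theorem is unaffected. □

## 5 Comparison with the Known Arguments

The statement of Lemma 2 is not new: it is a finite-dimensional case of [13, Theorem 4]. The ingredients of its proof are also classical.

- Up to the reflection $y\mapsto-y$, the cone $S$ is the closed epigraph of the auxiliary functional used by Simons [13], and (3) corresponds to his lower bound on that functional.
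- The inequality $s\ge-\rho\|y\|$ is Fan's consistency condition for a linear system [7].
- Adding half a squared norm and minimizing is Moreau's proximal construction [11].
- Least squares problems are used to prove theorems of the alternative in [5, 6], and to obtain least-norm solutions of finitely many linear inequalities in [9, Chapter 23].
- Borwein and Zhu [1] develop basic convex analysis by variational arguments.

Our contribution is to combine these ideas so that the minimizer is already the dual solution. We do not know of an earlier proof of the theorem arranged in this way. The savings are as follows.

Compared with [2], one lemma replaces both the minimax theorem and the polar representation of the gauge. It yields dual attainment at the same time, and no theory of recession functions or saddle points is needed.

Compared with [13], no auxiliary functional has to be defined and shown to be finite and sublinear, because $S$ is a convex cone by construction. Only the lower bound (3) is kept. The appeal to the Hahn–Banach theorem is replaced by a compactness observation and the expansion of a square. The price is that our argument is finite-dimensional, as is (P), whereas that of Simons works in any real vector space.

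Compared with the subgradient route, the supporting hyperplane theorem disappears. Its usual proof (see, e.g., [4, Theorem 6.10]) projects a sequence of exterior points, normalizes the residuals and extracts a convergent subsequence. To get a subgradient, one must then exclude a vertical hyperplane and rescale. None of these steps occurs in Lemma 2. Since $S$ is a cone, a single minimizer gives an inequality valid on all of $S$. Since $q$ is linear in $s$, the coefficient of $s$ in that inequality is $1$ from the start.

## 6 Conclusions

For a finite-valued gauge and an asymptotically conical feasible set in $\mathbb R^n$, the duality theorem, finiteness criterion and optimality conditions of Carrizosa and Fliege all follow from minimizing a quadratic over a cone.

The proof uses only the definitions and the theorem of Weierstrass. When the optimal value is finite, it produces the dual optimal solution of least norm.

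## References

[1] J. M. Borwein and Q. J. Zhu: Variational methods in convex analysis. *Journal of Global Optimization* 35: 197–213, 2006.

[2] E. Carrizosa and J. Fliege: Generalized Goal Programming: Polynomial Methods and Applications. Preprint, Optimization Online, January 8, 2001. Statement and formula numbers refer to this version.

[3] A. Charnes, W. W. Cooper and R. Ferguson: Optimal estimation of executive compensation by linear programming. *Management Science* 1: 138–151, 1955.

[4] S. Chewi: Lectures on optimization. arXiv:2605.07006, 2026.

[5] L. Contesse, J.-B. Hiriart-Urruty and J.-P. Penot: Least squares solutions of linear inequality systems: a pedestrian approach. *RAIRO Operations Research* 51: 567–575, 2017.

[6] A. Dax: An elementary proof of Farkas' lemma. *SIAM Review* 39: 503–507, 1997.

[7] K. Fan: On systems of linear inequalities. In *Linear Inequalities and Related Systems* (H. W. Kuhn and A. W. Tucker, Eds.), Princeton University Press, 1956, pp. 99–156.

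[8] W. Kaplan and W. H. Yang: Duality theorem for a generalized Fermat-Weber problem. *Mathematical Programming* 76: 285–297, 1997.

[9] C. L. Lawson and R. J. Hanson: *Solving Least Squares Problems.* Prentice-Hall, Englewood Cliffs, 1974.

[10] S. Mazur and W. Orlicz: Sur les espaces métriques linéaires II. *Studia Mathematica* 13: 137–179, 1953.

[11] J.-J. Moreau: Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93: 273–299, 1965.

[12] R. T. Rockafellar: *Convex Analysis.* Princeton University Press, Princeton, 1970.

[13] S. Simons: The asymmetric sandwich theorem. arXiv:1108.5604, 2011.

[14] S. Simons: The Hahn–Banach–Lagrange theorem. *Optimization* 56: 149–169, 2007.
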